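# Escaping Saddle Points with Byzantine Workers Takes Exactly Two Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much interaction is needed to find an approximate local minimum of a non-convex loss when a fraction $\alpha<1/2$ of the workers is Byzantine and messages are compressed. Honest gradients and Hessians are within $\epsilon_g$ and $\epsilon_H$ of those of the loss. In this setting, Ghosh, Maity, Mazumdar and Ramchandran state gradient and curvature errors of $\epsilon_g+O(T^{-2/3})$ and $\epsilon_H+O(T^{-1/3})$ after $T$ rounds.

We show that errors $O(\epsilon_g)$ and $O(\epsilon_H)$ take exactly two rounds. In one round, with messages of polynomial length, the error must grow by a power of the dimension $d$: for fixed $\alpha$, a factor $\tilde\Omega(\sqrt d)$ is necessary and $\tilde O(d)$ is sufficient. In two rounds, when the local losses are as regular as the global one, the errors are $3\epsilon_g$ and $3\epsilon_H$. Both constants are sharp, since a query-efficient protocol needs polynomially many rounds to lower either of them. We also determine the optimal smoothness-independent gradient error for every number of rounds $T\ge3$.

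## 1. Introduction

In distributed and federated learning, a center trains a model on data held by $m$ workers. Each exchange with the workers is slow, bandwidth is limited, and some workers may be Byzantine, that is, free to send anything. When the loss is non-convex, such workers can also try to hold the iterates near a saddle point (Yin et al., 2019).

Ghosh et al. (2021) address these issues together. In each round of their method, every worker sends a compressed cubic-regularized Newton step, and the center averages the shortest steps. Their main theorem states that one of the first $T$ iterates satisfies

$$
\|\nabla f\|\le \epsilon_g+O(m/T^{2/3}),\qquad \lambda_{\min}(\nabla^2f)\ge-\epsilon_H-O(m/T^{1/3}). \tag{1}
$$

An honest worker can reach errors of this order on its own data. The difficulty is that honest workers may find unrelated local minima. Their answers cannot be averaged, and the center does not know which one to trust. We determine how much interaction this choice requires and how much accuracy it costs.

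### 1.1 Our Contributions

- **Two rounds suffice (Theorem 1).** Under the assumptions of Ghosh et al., a deterministic two-round protocol outputs a single point with errors $O(\epsilon_g)$ and $O(\epsilon_H)$. The bounds do not depend on $m$, $d$ or $\alpha$, and the compression error decays exponentially. For regular local losses both constants are $3$.
- **One round does not (Theorem 2).** Gradient error $K\epsilon_g$ in one round requires $\exp(\Omega(\alpha^2d/K^2))$ bits, even with unlimited computation and identical Hessians. Conversely, $K=\tilde O(d)$ is attainable in one round with $\tilde O(d^2)$ bits per worker.
- **The constant 3 is a sharp threshold (Theorem 3).** Replacing it by $3-\eta$, for either the gradient or the curvature, raises the number of rounds from two to a polynomial in $1/\epsilon_g$ or $1/\epsilon_H$.
- **More rounds (Theorem 4 and Corollary 6).** When $f$ is the average of the honest losses and $\Delta$ is the initial gap, the best gradient bound that does not involve the smoothness constants is $\Theta(\alpha\epsilon_g+\min\{\epsilon_g,\sqrt{\Delta\epsilon_H/T}\})$.

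Our proofs do not use (1). Section 4 gives an example on which averaging cubic steps does not satisfy it.

**Preliminaries.** Norms are Euclidean for vectors and operator norms for matrices and tensors. A point is $(\epsilon,\gamma)$-stationary if $\|\nabla f\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f)\ge-\gamma$ there. The median, $\operatorname{med}$, of $m$ numbers is the $(\lfloor m/2\rfloor+1)$-th smallest. The notation $\tilde O$ hides logarithms of the problem parameters.

### 1.2 Problem Formulation

Worker $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. At most $b=\alpha m<m/2$ workers are Byzantine, where $b$ is an integer. The others form the honest set $\mathcal M$. Byzantine workers may collude, and they see all data, coins and honest messages. In one *round*, the center broadcasts a message, and then all workers compute and reply. After the last round the center outputs one point $\hat x$.

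Ghosh et al. set $f=\frac1m\sum_if_i$ and assume nothing about the Byzantine losses. Thus $f$ is tied to the honest losses only through Assumptions 3 and 4 below. We use this model. We call an instance *centered* if $f$ is the average of the honest losses, and in general we put

$$
\bar\epsilon=\sup_x\Big\|\nabla f(x)-\frac1{|\mathcal M|}\sum_{i\in\mathcal M}\nabla f_i(x)\Big\|.
$$

**Definition (Karimireddy et al., 2019).** A map $Q$ is a $\delta$-approximate compressor if $\|Q(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$. We call one output of $Q$ a *packet*.

## 2. Related Work

**Saddle point avoidance.** Cubic regularization is due to Nesterov and Polyak (2006). With gradient error $e$, ByzantinePGD (Yin et al., 2019) finds an $(O(e),\tilde O(e^{2/5}))$-stationary point in $\tilde O(e^{-2})$ rounds, suppressing dimension factors. Allen-Zhu et al. (2021) treat identically distributed stochastic gradients, also in polynomially many rounds.

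**Compression and round complexity.** Repeatedly compressing the residual is a device of Huang et al. (2022). Without adversaries, Patel et al. (2022) obtain $O(\Delta\epsilon_H/\epsilon^2)$ rounds for gradient norm $\epsilon$, together with lower bounds. Arjevani and Shamir (2015) show that beating a single worker's solution in one round can require order $d^2$ bits. With adversaries, we show that even matching that solution requires exponentially many.

**Byzantine resilience.** Under a weaker, mean-square form of gradient dissimilarity, robust gradient methods reach the optimal first-order floor in order $L_1\Delta/\epsilon^2$ rounds (Karimireddy et al., 2022; Allouah et al., 2023; Shi et al., 2025). Gaucher et al. (2026) reduce the number of rounds under Hessian similarity, for strongly convex losses and with a trusted proxy loss. One-round median methods (Feng et al., 2014; Yin et al., 2018) need the honest solutions to be close to each other. The closest mechanism to ours is HoldOut SGD (Azulay et al., 2020), in which workers vote on each other's gradient steps.

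**Borrowed techniques.** The factor 3 in our upper bound arises as in minimum-distance estimation (Yatracos, 1985). The one-round protocol uses min-wise sampling (Broder, 1997), in the spirit of replicable algorithms (Impagliazzo et al., 2022). Bogdanov and Mossel (2011) used hypercontractivity to limit agreement without interaction. Theorem 3 uses hidden directions and a soft projection as in Carmon et al. (2020), and smooth gates like those of Arjevani et al. (2023). Theorem 4 uses the gradient correction of DANE (Shamir et al., 2014).

## 3. Compression, Byzantine Resilience and Two-Round Cubic Newton

To send a vector $v$ in $P$ packets, a worker sets $v_0=0$ and transmits the increments of $v_{t+1}=v_t+Q(v-v_t)$. This needs no interaction, and

$$
\|v_P-v\|\le(1-\delta)^{P/2}\|v\|. \tag{2}
$$

> **Algorithm 1.** Input: $x_0$, a local precision $r>0$, and a packet count $P$.
>
> **Round 1.** Worker $i$ runs cubic Newton on its own loss (Section 3.2), obtains $y_i$, and sends $y_i-x_0$ in $P$ packets. The center decodes proposals $\hat y_1,\dots,\hat y_m$.
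>
> **Round 2.** The center broadcasts the proposals. For every $j$, worker $i$ returns $\|\nabla f_i(\hat y_j)\|$ and $-\lambda_{\min}(\nabla^2f_i(\hat y_j))$. Let $G_j$ and $C_j$ be the respective medians over $i$.
>
> **Output.** Return any $\hat y_j$ with $G_j\le\operatorname{med}(G_1,\dots,G_m)$ and $C_j\le\operatorname{med}(C_1,\dots,C_m)$.

Each of the two conditions holds for more than half of the indices, so an output exists. The center does not need to know $\alpha$, $\epsilon_g$ or $\epsilon_H$.

### 3.1 Theoretical Guarantees

The loss $f$ and the honest losses are twice continuously differentiable. The first four assumptions are those of Ghosh et al., with the dissimilarity bounds imposed at every point.

**Assumption 1.** $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** $f$, $\nabla f$ and $\nabla^2f$ are Lipschitz with constants $L$, $L_1$ and $L_2$.

**Assumption 3.** $\|\nabla f_i(x)-\nabla f(x)\|\le\epsilon_g$ for all $x$ and $i\in\mathcal M$, where $\epsilon_g>0$.

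**Assumption 4.** $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\epsilon_H$ for all $x$ and $i\in\mathcal M$, where $\epsilon_H>0$.

We use one more assumption for the sharp constants. All our lower bounds hold under it.

**Assumption 5.** Every honest $f_i$ has an $L_2$-Lipschitz Hessian and satisfies $f_i(x_0)-\inf f_i\le\Delta$.

**Theorem 1 (Two rounds).** *Let Assumptions 1–4 hold. With $D$ as specified below, each worker in Algorithm 1 takes at most $1+12D/(L_2r^3)$ cubic steps. Put $\omega=(1-\delta)^{P/2}\big(r+12D/(L_2r^2)\big)$.*

*(a) With $D=\Delta+\epsilon_g^2/(L_2r)$, under every attack,*
$$
\|\nabla f(\hat x)\|\le4\epsilon_g+4\epsilon_Hr+3L_2r^2+L_1\omega,\qquad
\lambda_{\min}(\nabla^2f(\hat x))\ge-7\epsilon_H-\tfrac92L_2r-L_2\omega .
$$

*(b) If Assumption 5 also holds, then with $D=\Delta$,*
$$
\|\nabla f(\hat x)\|\le3\epsilon_g+L_2r^2+L_1\omega,\qquad
\lambda_{\min}(\nabla^2f(\hat x))\ge-3\epsilon_H-\tfrac32L_2r-L_2\omega .
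$$

**Remark (Comparison with (1)).** In (b), the choice $r=\sqrt{\epsilon/L_2}$ costs $O(1+\Delta\sqrt{L_2}\,\epsilon^{-3/2})$ local steps, as in the centralized method, and $\tilde O(1/\delta)$ packets. If each packet is counted as a round, the polynomial terms of (1) become terms of order $(1-\delta)^{T/2}$.

Moreover, (1) says only that a list contains a good point. In (b), every honest proposal already has errors $\epsilon_g$ and $\epsilon_H$, up to the terms in $r$ and $\omega$. The factor 3 is the cost of selecting one point.

**Theorem 2 (One round).**

*(a) Let Assumptions 1–4 hold with known parameters, and let $p\in(0,1)$. A one-round protocol with shared randomness outputs a $(K\epsilon_g,K\epsilon_H)$-stationary point with probability at least $1-p$, where $K=\tilde O(d)$. Each worker sends $O(K^2\log(2/p))$ bits. The local computation is exponential in $d$.*

*(b) There is an absolute constant $C$ with the following property. Let $b\ge1$, $K\ge1$, $B\ge2$ and $d\ge C(K/\alpha)^2\log B$. Consider any randomized one-round protocol whose messages have fixed lengths totalling $B$ bits. Then for some centered instance and some attack,*
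$$
\Pr\big(\|\nabla f(\hat x)\|>K\epsilon_g\big)\ge\alpha/3 .
$$
*The instance satisfies Assumptions 1–5 with $\epsilon_g=1$, identical local Hessians, and $\Delta,L,L_1,L_2\le d^C$.*

On the instances of (b), Algorithm 1 needs only $O(\log d)$ bits per transmitted number. So a second round saves exponentially many bits.

Next we ask whether further rounds lower the constant 3. A *$W$-query protocol* may be randomized and may send messages of any length. Its workers access their losses through at most $W$ queries in total, and a query returns the value and all derivatives at one point. Define

$$
N_g(\epsilon)=\Delta\min\Big\{\frac{\epsilon_H}{\epsilon^2},\frac{\sqrt{L_2}}{\epsilon^{3/2}}\Big\},\qquad N_H(\gamma)=\frac{\Delta L_2^2}{\gamma^3}.
$$

**Theorem 3 (Sharp threshold).** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds. Fix $G>0$ and a row of the table. Let $d\ge d_0\log(2W)$, where $d_0$ depends on the remaining parameters but not on $W$. Then every $T$-round $W$-query protocol misses the goal on some instance that satisfies Assumptions 1–5 with $L_1\le\epsilon_H/c$ and with $L$ independent of $d$.*

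| | Goal | Conditions | Rounds |
|---|---|---|---|
| (a) | gradient norm at most $(3-\eta)\epsilon_g$ | $b\ge1$ | $T\le c\alpha N_g(\epsilon_g)$ |
| (b) | $(G,(3-\eta)\epsilon_H)$-stationary | $b\ge1$, $\epsilon_H^2\le cL_2\epsilon_g$ | $T\le c\alpha N_H(\epsilon_H)$ |
| (c) | gradient norm at most $\epsilon$ | $m\ge2$, $\epsilon\le\epsilon_g/3$ | $T\le cN_g(\epsilon)$ |
| (d) | $(G,\gamma)$-stationary | $m\ge2$, $\gamma\le\epsilon_H/3$, $\gamma^2\le cL_2\epsilon_g$ | $T\le cN_H(\gamma)$ |

*In (a) and (b) the failure probability is at least $\alpha/2$. In (c) and (d) it is at least $0.99$, and the instance is centered with no Byzantine worker.*

**Remark (Failure probability).** Returning the proposal of a random worker fails with probability at most $\alpha$. Hence the probabilities $\alpha/3$ and $\alpha/2$ above are optimal up to constants.

**Remark (Going below 3).** With enough rounds, constants below 3 are attainable. Collect the gradients. If some unit vector $v$ has inner product at least $\epsilon_g+\epsilon$ with more than $m/2$ reports, move by $-\epsilon v/L_1$. One of these reports is honest, so $f$ drops by at least $\epsilon^2/(2L_1)$. If there is no such $v$, then $\|\nabla f\|<2\epsilon_g+\epsilon$. So 3 marks a jump in round complexity, not a limit on accuracy.

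When $\bar\epsilon$ and $\alpha$ are small, many rounds give much more.

**Theorem 4 (Many rounds).** *Let Assumptions 1–4 hold with known parameters. There is a deterministic $3T$-round protocol whose output satisfies*
$$
\|\nabla f(\hat x)\|\le9\bar\epsilon+27\alpha\epsilon_g+13\sqrt{\Delta\epsilon_H/T},\qquad\lambda_{\min}(\nabla^2f(\hat x))\ge-13\epsilon_H .
$$
*In each round a worker sends either $\tilde O(1/\delta)$ packets or $m$ bits. The number of queries is polynomial in the parameters and independent of $d$.*

**Corollary 5 (No Hessian dissimilarity assumption).** *Under Assumptions 1–3 and 5, two rounds give a $(3\epsilon_g+\epsilon,\;6\sqrt{L_2\epsilon_g}+\gamma)$-stationary point, for any $\epsilon,\gamma>0$.*

**Corollary 6 (Optimal gradient error).** *Consider centered instances with $m\ge2$, given $\Delta,\epsilon_g,\epsilon_H$, and arbitrary $d,L,L_1,L_2$. Among $T$-round protocols, $T\ge3$, whose number of queries is polynomial in $d$, the best gradient bound that holds with probability $2/3$ is*
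$$
\Theta\Big(\alpha\epsilon_g+\min\big\{\epsilon_g,\sqrt{\Delta\epsilon_H/T}\big\}\Big).
$$
*It is attained together with curvature error $O(\epsilon_H)$.*

**Remark (What remains open).** We do not close the gap between $\sqrt d$ and $d$ in Theorem 2. We do not know whether the constant 3 is attainable without Assumption 5, or what the exact two-round constant is for centered instances. Theorem 3 does not cover workers that make exponentially many queries.

### 3.2 Solution of the local problem

Given $F$, $y_0$, $\nu\ge0$ and $r>0$, the local solver iterates $y_{t+1}=y_t+s_t$, where

$$
s_t\in\arg\min_s\ \langle\nabla F(y_t),s\rangle+\tfrac12s^\top(\nabla^2F(y_t)+\nu I)s+\tfrac{L_2}6\|s\|^3 .
$$

It returns $y_{t+1}$ at the first $t$ with $\|s_t\|\le r$. Like Ghosh et al., we take the cubic sub-problem to be solved exactly.

In Algorithm 1 the solver starts at $x_0$. For Theorem 1(b) it uses $F=f_i$ and $\nu=0$. For Theorem 1(a), where $f_i$ may be unbounded below, it uses

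$$
F(y)=f_i(y)+\epsilon_g\sqrt{\varrho^2+\|y-x_0\|^2},\qquad\varrho=\frac{\epsilon_g}{L_2r},\qquad\nu=2\epsilon_H+L_2r. \tag{3}
$$

## 4. An Example

This example shows why we select a proposal instead of averaging. Take two honest workers, no trimming and no compression. Let $f(x)=\cos x$, $f_{1,2}(x)=\cos x\pm\epsilon\sin x$ with $0<\epsilon<1$, and $x_0=0$. The assumptions hold with $\epsilon_g=\epsilon_H=\epsilon$.

The two sub-problems of Ghosh et al. are $\pm\epsilon s-\frac\gamma2s^2+\frac{M\gamma^2}6|s|^3$. Their minimizers are unique and opposite, so the average step is zero. Every iterate has $f''=-1$, which contradicts (1) for large $T$. In the arXiv version we cite, the proof of (1) treats the largest sub-problem solution as bounded, although it scales as $1/\gamma=\Theta(T)$.

## 5. Appendix

### 5.1 Some useful facts

**Fact 1 (Nesterov and Polyak, 2006).** Let $s$ be a global minimizer of $\langle g,s\rangle+\frac12s^\top As+\frac M6\|s\|^3$. Then $g+As+\frac M2\|s\|s=0$ and $A+\frac M2\|s\|I\succeq0$. The minimum value is at most $-\frac M{12}\|s\|^3$.

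**Fact 2 (Finner, 1992).** Let $X_1,\dots,X_k$ be independent, and let the event $E_l$ be determined by $(X_j)_{j\ne l}$. Then $\Pr(\bigcap_lE_l)\le\prod_l\Pr(E_l)^{1/(k-1)}$.

**Fact 3 (Nelson, 1973).** Let $X,Y$ be jointly Gaussian standard vectors with $\mathbb E[XY^\top]=rI$. If $q>1$ and $p=1+r^2(q-1)$, then $\|\mathbb E[u(Y)\mid X]\|_{L^q}\le\|u(Y)\|_{L^p}$.

**Lemma 7 (Local solver).** *Suppose that $F(y_0)-\inf F\le D$ and $\|\nabla^2F(x)-\nabla^2F(x')\|\le L_2\|x-x'\|+\nu$ for all $x,x'$. Then the solver stops within $1+12D/(L_2r^3)$ steps. Its output $y$ satisfies $F(y)\le F(y_0)$ and*
$$
\|y-y_0\|\le r+\frac{12D}{L_2r^2},\qquad\|\nabla F(y)\|\le L_2r^2+2\nu r,\qquad\lambda_{\min}(\nabla^2F(y))\ge-2\nu-\tfrac32L_2r .
$$

*Proof.* By Taylor's formula, the model is an upper bound on $F(y_t+s)-F(y_t)$. By Fact 1, step $t$ therefore lowers $F$ by at least $L_2\|s_t\|^3/12$, so $\sum_t\|s_t\|^3\le12D/L_2$. All steps but the last are longer than $r$. This gives the bounds on the number of steps and on the distance.

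Let $g,H,s$ be the gradient, Hessian and step of the last iteration. Taylor's formula bounds $\|\nabla F(y)-g-Hs\|$ by $\nu r+L_2r^2/2$, and Fact 1 bounds $\|g+Hs\|$ by the same quantity. Finally, $H\succeq-(\nu+L_2r/2)I$ and $\|\nabla^2F(y)-H\|\le\nu+L_2r$. ∎

**Lemma 8 (Leave-one-out inequality).** *Let $k\ge2$ and $0<\sigma\le1$. Let $g,\xi_1,\dots,\xi_k$ be independent $N(0,I_n/n)$ vectors, and put $g_j=g+\sigma\xi_j$. If the event $E_l$ is determined by $(g_j)_{j\ne l}$, then*
$$
\Pr\Big(\bigcap_lE_l\Big)\le\frac1k\sum_l\Pr(E_l)^{1+\sigma^2/k^2}.
$$

*Proof.* Put $q=k/(k-1)$. Given $g$, the $g_j$ are independent. Fact 2 and the AM–GM inequality give
$$
\Pr\Big(\bigcap_lE_l\Big)\le\frac1k\sum_l\mathbb E\big[\Pr(E_l\mid g)^q\big].
$$
Fix $l$ and let $\bar g$ be the mean of the $g_j$ with $j\ne l$. The differences $g_j-\bar g$, $j\neq l$, are independent of $(g,\bar g)$. Hence $\Pr(E_l\mid g)=\mathbb E[u(\bar g)\mid g]$, where $u(\bar g)=\Pr(E_l\mid\bar g)\in[0,1]$.

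The squared correlation of $g$ and $\bar g$ is $(k-1)/(k-1+\sigma^2)$. So Fact 3 applies with $p=(k+\sigma^2)/(k-1+\sigma^2)$, and
$$
\mathbb E\big[\Pr(E_l\mid g)^q\big]\le(\mathbb Eu^p)^{q/p}\le\Pr(E_l)^{q/p}.
$$
Finally, $q/p=1+\frac{\sigma^2}{(k-1)(k+\sigma^2)}\ge1+\sigma^2/k^2$. ∎

**Lemma 9 (A smooth unpredictable function).** *For $0<\rho\le1$ there is a random smooth function $\theta:\mathbb R^n\to[0,n+1]$ such that:*

1. *its first three derivatives are bounded by a fixed polynomial in $n$ and $1/\rho$;*
2. *$\Pr(|\theta(x)-z|\le t)\le2t$ for all $x$, $z$ and $t>0$;*
3. *its values at points with pairwise $\ell_\infty$-distances greater than $\rho$ are mutually independent.*

*Proof.* Take the $n+1$ cubic grids with vertex sets $\rho(\mathbb Z^n+\frac j{n+1}\mathbf 1)$, $0\le j\le n$. For each cube $c$, let $\psi_c\in[0,1]$ be a product of one-dimensional bumps. It is supported inside $c$ and equals 1 at points of $c$ at distance at least $\rho/(2n+2)$ from the boundary. Put $\theta=\sum_c\theta_c\psi_c$, with the $\theta_c$ independent and uniform on $[0,1]$.

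At most $n+1$ terms are active at any point, which gives (1). Points more than $\rho$ apart share no cube, which gives (3).

Each coordinate of $x$ is closer than $\rho/(2n+2)$ to a wall in at most one of the grids. There are $n$ coordinates and $n+1$ grids, so $\psi_c(x)=1$ for some $c$. Conditioning on all the other coefficients gives (2). ∎

### 5.2 Proof of Theorem 1

Suppose that every honest $y_i$ satisfies $\|\nabla f_i(y_i)\|\le a$ and $\lambda_{\min}(\nabla^2f_i(y_i))\ge-a'$, and that $\|\hat y_i-y_i\|\le\omega$.

A median lies between two honest values. So for every proposal, honest or not, Assumptions 3 and 4 and Weyl's inequality give
$$
\big|G_j-\|\nabla f(\hat y_j)\|\big|\le\epsilon_g,\qquad\big|C_j+\lambda_{\min}(\nabla^2f(\hat y_j))\big|\le\epsilon_H .
$$
For honest $j$ we have $\|\nabla f(\hat y_j)\|\le a+\epsilon_g+L_1\omega$. Hence $\operatorname{med}(G_1,\dots,G_m)\le a+2\epsilon_g+L_1\omega$. The same argument applies to the $C_j$, and the output satisfies
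$$
\|\nabla f(\hat x)\|\le a+3\epsilon_g+L_1\omega,\qquad\lambda_{\min}(\nabla^2f(\hat x))\ge-a'-3\epsilon_H-L_2\omega .
$$

For (b), Lemma 7 with $\nu=0$ gives $a=L_2r^2$ and $a'=\frac32L_2r$.

For (a), the function $f_i-f$ is $\epsilon_g$-Lipschitz. So the function $F$ in (3) has initial gap at most $\Delta+\epsilon_g\varrho=D$. The added term has gradient norm at most $\epsilon_g$ and Hessian between $0$ and $L_2rI$. Thus Lemma 7 applies with the $\nu$ of (3). Removing the added term gives
$$
a=\epsilon_g+4\epsilon_Hr+3L_2r^2,\qquad a'=4\epsilon_H+\tfrac92L_2r .
$$

In both cases, (2) and the distance bound of Lemma 7 give the stated $\omega$. ∎

### 5.3 Proof of Theorem 2

**Part (a).** Let $\mu=\min\{\epsilon_H/2,\epsilon_g^2/(8\Delta)\}$. A minimizer of $f+\frac\mu2\|\cdot-x_0\|^2$ lies within $\sqrt{2\Delta/\mu}$ of $x_0$ and is $(\epsilon_g/2,\epsilon_H/2)$-stationary. Let $U$ be a net of this ball with mesh $\min\{\epsilon_g/(2L_1),\epsilon_H/(2L_2)\}$ and at least two points. We may take $J=\lceil\log_2|U|\rceil=\tilde O(d)$. For $u\in U$ define
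$$
\ell(u)=\max\{\|\nabla f(u)\|/\epsilon_g,\ -\lambda_{\min}(\nabla^2f(u))/\epsilon_H\},
$$
and define $\ell_i$ from $f_i$ in the same way. Then $|\ell_i-\ell|\le1$ for honest $i$. The sets $S_t=\{\ell\le t\}$ are nonempty for $t\ge1$.

Draw a shared uniformly random order of $U$, and let $n_0=\lceil\log_2(1/p)\rceil$. For each $t=1,3,\dots,2J-1$, worker $i$ lists the first $n_0$ elements of $\{\ell_i\le t+1\}$, or all of them if there are fewer. The center outputs any point listed by more than $m/2$ workers. Some honest worker listed that point, so it has $\ell\le K:=2J+1$.

It remains to show that such a point exists. Since $|U|\le2^J$, one of these $t$ has $|S_{t+2}|\le2|S_t|$. With probability at least $1-2^{-n_0}$, one of the first $n_0$ elements of $S_{t+2}$ lies in $S_t$. Every honest worker lists this element, because $S_t\subseteq\{\ell_i\le t+1\}\subseteq S_{t+2}$.

**Part (b).** We build an instance in which every good output reveals a value of a random function $\theta$. To resist attacks, the center must be able to predict that value with any one group of workers removed. Short messages allow this at only a few places, and Lemma 8 shows that the groups cannot agree on one.

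Let $k=\lceil1/\alpha\rceil$, so that $3\le k\le3/(2\alpha)$. Split the workers into $k$ nonempty groups of size at most $b$. Put
$$
n=d-1,\qquad\tau=10^{-3},\qquad\sigma=\frac\tau{4K},\qquad s=\frac\tau{\sqrt n},\qquad\rho=\frac sn .
$$

*Step 1: the instance.* Draw $g,g_1,\dots,g_k$ as in Lemma 8 and, independently, $\theta$ as in Lemma 9. Fix $w=1/\mathrm{poly}(n)\le1$ such that $w\|\nabla\theta\|\le\tau$ always. Let $\phi(x)=4\sqrt{16+\|x\|^2}$, whose gradient is 1-Lipschitz, and let $\psi(t)=\sqrt{1+t^2}$. For $(x,z)\in\mathbb R^n\times\mathbb R$ define
$$
F_a(x,z)=\frac K\tau\Big[\phi(x)-\langle a,x\rangle+w\,\psi\big(z/w-\theta(x)\big)\Big].
$$
The workers of group $l$ hold $F_{g_l}$, and the initial point is the origin.

Let $\mathcal G$ be the event that $\|g\|\le2$ and all $\|\xi_l\|\le2$. Gaussian concentration gives $\Pr(\mathcal G^c)\le(k+1)e^{-n/2}$, which is at most $0.01/k$ for large $C$.

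On $\mathcal G$, the average loss of any set of workers is some $F_a$ with $\|a-g\|\le2\sigma$. The gradient dissimilarity is at most $4\sigma K/\tau=1$, and the Hessians coincide. The losses are nonnegative, and their initial values and first three derivatives are bounded by $d^C$. So the instance is admissible.

Suppose that $\|\nabla F_a(x,z)\|\le K$. The $z$-derivative gives $|\psi'|\le\tau$, and the $x$-gradient gives $\|\nabla\phi(x)-a\|\le2\tau$. Hence, on $\mathcal G$, a successful output satisfies both
$$
|z/w-\theta(x)|\le2\tau \tag{4}
$$
and
$$
\|\nabla\phi(x)-g\|\le3\tau. \tag{5}
$$

*Step 2: the attacks.* Fix the protocol's coins, and extend the protocol arbitrarily to inputs outside $\mathcal G$. Let $M_l$ be the messages that group $l$ would honestly send, and $M_{-l}$ those of the other groups. Let $(X,Z)$ be the output when nobody attacks, and let $p_0$ be the probability that it violates (5).

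In attack $l$, group $l$ sends a fresh sample from the conditional law of $M_l$ given $M_{-l}$. Let $p_l$ be the probability that the output then violates (4). For a value $\mu$ of $M_{-l}$, define
$$
V_l(\mu)=\{(x,z):\ \Pr(\text{(4) holds}\mid M_{-l}=\mu)\ge1/4\}.
$$
Attack $l$ does not change the law of the transcript. It makes the output conditionally independent of $\theta$ given $M_{-l}$. Therefore
$$
p_l\ge\tfrac34\Pr\big((X,Z)\notin V_l(M_{-l})\big). \tag{6}
$$

*Step 3: few values of $\theta$ are predictable.* Take $J$ points of $V_l(\mu)$ whose $x$-parts have pairwise $\ell_\infty$-distances greater than $\rho$. Let $S$ count those that satisfy (4). By Jensen's inequality and Lemma 9,
$$
2^{J/4}\le\mathbb E[2^S\mid M_{-l}=\mu]\le\frac{(1+4\tau)^J}{\Pr(M_{-l}=\mu)} .
$$
Hence $J\le5\log_2(1/\Pr(M_{-l}=\mu))$. Choosing a maximal such family, we cover the $x$-projection of $V_l(\mu)$ by a union $U_l(\mu)$ of $\ell_\infty$-balls of radius $\rho$. The entropy of $M_{-l}$ is at most $B$, so the expected number of balls is at most $5B$.

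*Step 4: the predictable sets have no useful common point.* For each $l$ fix an index $l'\ne l$. For $y\in\mathbb R^n$, let $E_{l,y}$ be the event
$$
\operatorname{dist}_\infty\big(y,U_l(M_{-l})\big)\le s\quad\text{and}\quad\|\nabla\phi(y)-g_{l'}\|\le5\tau .
$$
By Step 3,
$$
\int\Pr(E_{l,y})\,dy\le5B(2s+2\rho)^n\le5eB(2s)^n .
$$
The density of $g_{l'}$ is at most $(n/2\pi)^{n/2}$, and a ball of radius $5\tau$ has volume at most $(50\pi e\tau^2/n)^{n/2}$. So $\Pr(E_{l,y}\mid\theta)\le e^{-n}$.

Because there is only one round, $E_{l,y}$ is determined by $(g_j)_{j\ne l}$ once $\theta$ is fixed. Applying Lemma 8 conditionally on $\theta$ and then averaging gives
$$
\Pr\Big(\bigcap_lE_{l,y}\Big)\le e^{-n\sigma^2/k^2}\,\frac1k\sum_l\Pr(E_{l,y}).
$$
Let $\mathcal E$ be the event that $\mathcal G$ holds, $X$ satisfies (5), and $(X,Z)\in V_l(M_{-l})$ for every $l$. On $\mathcal E$, all the events $E_{l,y}$ hold whenever $\|y-X\|_\infty\le s$, since then $\|\nabla\phi(y)-g_{l'}\|\le\tau+3\tau+2\sigma\le5\tau$. These $y$ fill a volume $(2s)^n$. Integrating over $y$,
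$$
\Pr(\mathcal E)\le5eB\,e^{-n\sigma^2/k^2}\le0.01,
$$
where the last step uses the hypothesis on $d$.

*Step 5: conclusion.* Together with (6), this gives $p_0+\frac43\sum_lp_l\ge0.98$. The inequality persists after averaging over the coins. So one of $p_0,\dots,p_k$ is at least $0.98/(1+4k/3)\ge0.58/k$.

In the corresponding scenario, let $f$ be the average of the honest losses. With probability at least $0.57/k\ge\alpha/3$, the instance is admissible and the output fails. Some fixed admissible instance therefore has failure probability at least $\alpha/3$. ∎

### 5.4 Proof of Theorem 3

Let $q=1$ in rows (a) and (c), and $q=2$ in rows (b) and (d). Put $\kappa=\eta/10$. Constants $C$ depend only on $\eta$.

The instance hides $N$ directions, each of which can be found only through a small *hint*. At most one hint is active at any point. This keeps the dissimilarity independent of $N$ and makes the constant exact.

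*Step 1: hints with disjoint supports.* Choose a smooth even function with values in $[-1,1]$, support in $[-5,5]$, integral zero, and value 1 on $[-1,1]$. Its $q$-fold antiderivative from $-\infty$, denoted $\chi_0$, is supported in $[-5,5]$. For $w\le1/20$, put $\chi(t)=w^q\chi_0(t/w)$. Then $\chi$ is supported in $[-\frac14,\frac14]$, $|\chi^{(q)}|\le1$, and $\chi^{(q)}=1$ on $[-w,w]$. Its derivatives of order less than $q$, including $\chi$ itself, are $O(w)$.

Let $\beta\ge0$ be smooth, supported in $[-1,1]$, and at least 1 on $[-\frac12,\frac12]$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, with $\zeta(0)=1$ and $\zeta=0$ on $[\frac12,\infty)$. For $u\in\mathbb R^N$ define
$$
S_j(u)=\sum_{i<j}\beta(u_i),\qquad h_j(u)=\zeta(S_j(u))\,\chi(u_j).
$$
On the support of $h_j$ we have $|u_j|\le\frac14$ and $|u_i|>\frac12$ for all $i<j$. So the supports are pairwise disjoint.

Nonnegativity of $\beta$ implies $(\beta')^2\le2\|\beta''\|_\infty\beta$. Hence $\|\nabla S_j\|=O(1)$ wherever $S_j\le\frac12$. The second and third derivatives of $S_j$ are diagonal with bounded entries. So the first three derivatives of $\zeta(S_j)$ are bounded by absolute constants. We may therefore fix $w$, depending only on $\eta$, such that $\|\nabla^qh_j\|\le1+\kappa/2$.

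Let $p$ be smooth, compactly supported and zero on $[-w/2,w/2]$, with $p^{(q)}\le0$ on $[-1,1]$ and $p^{(q)}(t)\le-10$ for $w\le|t|\le1$. For $a\in[0,3]^N$ put
$$
\Phi_a(u)=\sum_jp(u_j)-\sum_ja_jh_j(u).
$$
If $j$ is the first index with $|u_j|<1$, then
$$
\partial_j^q\Phi_a(u)\le-a_j. \tag{7}
$$
Indeed, if $|u_j|\le w$, then $S_j=0$, only $h_j$ is active, and $\partial_j^qh_j=1$. Otherwise the left side is at most $-10+6<-3$.

*Step 2: hidden directions.* Let $x=(x_1,\dots,x_N)\in(\mathbb R^n)^N$, and let $v_1,\dots,v_N$ be independent uniform unit vectors in $\mathbb R^n$. Take a smooth radial 1-Lipschitz map $\Pi$ of $\mathbb R^n$ that is the identity on the ball of radius 2, satisfies $\|\Pi\|\le3$, and has second and third derivatives bounded by absolute constants. For parameters $\Lambda$ and $R$, define
$$
u_j(x)=\langle v_j,R\,\Pi(x_j/R)\rangle,\qquad F_a(x)=\Phi_a(u(x))+\Lambda\sum_j\Big(\sqrt{R^2+\|x_j\|^2}-R\Big).
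$$
Each first partial derivative of $\Phi_a$ is bounded by $C$, as are $\|\nabla^2\Phi_a\|$ and $\|\nabla^3\Phi_a\|$. The map $u$ acts blockwise, is 1-Lipschitz, and has second and third derivatives $O(1/R)$. Given any $G'\ge3$, choose $\Lambda$ large and then $R\ge(\Lambda+C)/\kappa$. The chain rule gives:

- **(P1)** $F_a(0)-\inf F_a\le CN$ and $\|\nabla^2F_a\|,\|\nabla^3F_a\|\le C$. Also, $\|\nabla F_a\|$ is bounded independently of $n$.
- **(P2)** The first two derivatives of $F_a-F_{a'}$ have norm at most $C\|a-a'\|_\infty$. The $q$-th has norm at most $(1+\kappa)\|a-a'\|_\infty$.
- **(P3)** Suppose that $j$ is the first index with $|u_j(x)|<1$. Then either $\|\nabla F_a(x)\|>G'$, or the $q$-th derivative of $F_a$ along $v_j$ in block $j$ is at most $-a_j+\kappa$.

To see (P3), suppose first that some $\|x_i\|>R$. The gradient in that block then has norm at least $\Lambda/\sqrt2-C>G'$. Otherwise $u$ is linear near $x$, inequality (7) applies, and the last sum in $F_a$ contributes at most $\Lambda/R\le\kappa$.

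*Step 3: a round reveals at most $k$ directions.* Split the workers into $k$ groups and let $N=kT$. Give group $l$ a function $F_a$ with $a_j=0$ whenever $j\equiv l\pmod k$, and let all workers follow the protocol. We claim that $|u_N(\hat x)|<1$ with probability at least $0.99$.

Consider a simulated run. In round $t$, the oracle of group $l$ omits all terms $p(u_i)$ and $a_ih_i$ with $i\ge j$, where $j=(t-1)k+l$. By induction, that group's queries in round $t$ are independent of $v_j,\dots,v_N$, and the output is independent of $v_N$.

If $x$ is independent of $v_i$, concentration on the sphere gives
$$
\Pr(|u_i(x)|\ge w/2)\le2\exp\big(-nw^2/(72R^2)\big).
$$
Take $n\ge72R^2w^{-2}\ln(200N(W+1))$. With probability at least $0.99$, every query has $|u_i|<w/2$ for all its omitted indices, and $|u_N(\hat x)|<w/2$.

On this event the omitted terms vanish near each query. Indeed, $p(u_i)=0$ for $i\ge j$, the coefficient $a_j$ is zero, and $h_i=0$ for $i>j$ because $|u_j|<\frac12$. The true and simulated runs then coincide, which proves the claim. Larger dimensions are handled by adding unused coordinates.

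Let $J$ be the first index with $|u_J(\hat x)|<1$, when there is one.

*Step 4: the losses.* In rows (a) and (b), use $k=\lceil1/\alpha\rceil$ nonempty groups of size at most $b$. Group $l$ has $a_j=0$ for $j\equiv l$ and $a_j=2$ otherwise.

Consider $k$ scenarios. In scenario $l$, group $l$ is Byzantine but behaves as in Step 3. The loss is $f=F_{a^*}$, where $a_j^*=3$ for $j\equiv l$ and $a_j^*=1$ otherwise. Every honest coefficient differs from $a_j^*$ by exactly 1.

The run is the same in all scenarios. So for some $l$ we have $J\equiv l$, and hence $a_J^*=3$, with probability at least $0.99/k\ge\alpha/2$.

In rows (c) and (d), use two honest groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Group $l$, of size $m_l$, has $a_j=0$ for $j\equiv l\pmod 2$ and $a_j=m/m_l\le3$ otherwise. The average loss has all coefficients equal to 1, and every local coefficient is within 2 of that.

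In each case, fix directions $v_j$ for which the probability bound holds.

*Step 5: scaling.* Replace every $F$ by $\lambda\ell^qF(\cdot/\ell)$, with initial point $0$. In rows (a) to (d), take respectively
$$
\lambda=\frac{\epsilon_g}{1+\kappa},\qquad\frac{\epsilon_H}{1+\kappa},\qquad1.2\,\epsilon,\qquad1.2\,\gamma .
$$
By (P2), the dissimilarity bound of order $q$ holds.

For $q=1$, take $\ell=C\max\{\lambda/\epsilon_H,\sqrt{\lambda/L_2}\}$. This gives Assumption 4 and the bounds $L_1$ and $L_2$. The initial gap is at most $C\lambda\ell kT$.

For $q=2$, take $\ell=C\lambda/L_2$ and $G'=\max\{3,G/(\lambda\ell)\}$. This gives the bounds $L_1$ and $L_2$. The gradient dissimilarity is at most $C\lambda^2/L_2\le\epsilon_g$, and the initial gap is at most $C\lambda^3kT/L_2^2$.

In every row, the bound on $T$ makes the gap at most $\Delta$ when $c$ is small. Finally, $(3-\kappa)/(1+\kappa)>3-\eta$ and $1.2(1-\kappa)>1$. So (P3) shows that the output misses the goal. ∎

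### 5.5 Proof of Theorem 4

Let $\xi=\sqrt{\Delta\epsilon_H/T}$. Vectors are sent with error at most $\omega\le\xi/54$, chosen below. The protocol has $T$ iterations of three rounds each. We describe the iteration at a point $x$.

*Round 1: gradient estimate.* The workers send their gradients. The center keeps every report that lies within $2(\epsilon_g+\omega)$ of more than $m/2$ reports, and it averages the kept reports to get $\hat g$.

All honest reports are kept, so at most a fraction $\alpha$ of the kept reports is Byzantine. Every kept report is within $3(\epsilon_g+\omega)$ of $\nabla f(x)$. Thus
$$
\|\hat g-\nabla f(x)\|\le e:=\bar\epsilon+3\alpha\epsilon_g+3\omega .
$$

*Round 2: proposals.* The center broadcasts $\hat g$. Worker $i$ forms
$$
\varphi_i(s)=f_i(x+s)-f_i(x)+\langle\hat g-\nabla f_i(x),s\rangle+\tfrac52\epsilon_H\|s\|^2 .
$$
Let $\varphi$ be the same expression with $f$ in place of $f_i$. For honest $i$, Assumption 4 gives
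$$
|\varphi_i(s)-\varphi(s)|\le\tfrac12\epsilon_H\|s\|^2,\qquad\|\nabla\varphi_i(s)-\nabla\varphi(s)\|\le\epsilon_H\|s\|. \tag{8}
$$
In particular, $\varphi_i(s)\ge-(L+e)\|s\|+2\epsilon_H\|s\|^2$. So Lemma 7 applies from $s=0$, with $\nu=2\epsilon_H$ and $D=(L+e)^2/(8\epsilon_H)$.

Choose $r$ with $L_2r^2+4\epsilon_Hr\le\xi/2$ and $3L_2r\le\epsilon_H$. The worker obtains and sends a point $s_i$ with
$$
\varphi_i(s_i)\le0,\quad\|\nabla\varphi_i(s_i)\|\le\xi/2,\quad\lambda_{\min}(\nabla^2f(x+s_i))\ge-10.5\epsilon_H,\quad\|s_i\|\le\frac{L+e}{2\epsilon_H}.
$$

*Round 3: votes.* The center broadcasts the decoded proposals. Worker $j$ approves $s$ if
$$
\varphi_j(s)\le\epsilon_H\|s\|^2+\frac\Delta T,\qquad\|\nabla\varphi_j(s)\|\le2\epsilon_H\|s\|+\xi,\qquad\lambda_{\min}(\nabla^2f_j(x+s))\ge-12\epsilon_H .
$$
By (8), an exact honest proposal passes the first two tests of every honest worker, with slacks $\Delta/T$ and $\xi/2$. On the ball of radius $1+(L+e)/(2\epsilon_H)$, both sides of these tests are Lipschitz, with constants polynomial in the parameters. A decoded honest proposal passes the third test if $L_2\omega\le\epsilon_H/2$.

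So an inverse-polynomial $\omega$ ensures that all honest workers approve all decoded honest proposals. By (2), this precision costs $\tilde O(1/\delta)$ packets. The center moves to $x+s$, for any proposal $s$ with more than $m/2$ approvals.

*Analysis.* Some honest worker approved $s$. Its tests and (8) give $\lambda_{\min}(\nabla^2f(x+s))\ge-13\epsilon_H$ and
$$
f(x+s)-f(x)\le\frac\Delta T+e\|s\|-\epsilon_H\|s\|^2,\qquad\|\nabla f(x+s)\|\le e+8\epsilon_H\|s\|+\xi .
$$
Summing the first inequality over the $T$ iterations shows that some step has $\epsilon_H\|s\|^2-e\|s\|\le2\Delta/T$. This step satisfies $\epsilon_H\|s\|\le e+\sqrt2\,\xi$.

The center outputs the endpoint of the shortest step. Its gradient norm is at most
$$
9e+(8\sqrt2+1)\xi\le9\bar\epsilon+27\alpha\epsilon_g+13\xi .\qquad∎
$$

### 5.6 Proofs of the corollaries

**Corollary 5.** The function $h=f_i-f$ has $\|\nabla h\|\le\epsilon_g$ and a $2L_2$-Lipschitz Hessian. For a unit vector $v$, a central difference of $\nabla h$ with step $t$ gives $\|\nabla^2h(x)v\|\le\epsilon_g/t+L_2t$. Taking $t=\sqrt{\epsilon_g/L_2}$ shows that Assumption 4 holds with $\epsilon_H=2\sqrt{L_2\epsilon_g}$. Now apply Theorem 1(b) with small $r$ and large $P$. ∎

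**Corollary 6.** For the upper bound, use the better of Theorem 1(a) and Theorem 4 with $\lfloor T/3\rfloor$ iterations. Theorem 3(c), with $L_2$ large, gives the lower bound $\min\{\epsilon_g/3,\sqrt{c\Delta\epsilon_H/T}\}$.

The term $\alpha\epsilon_g$ follows from the standard indistinguishability argument (compare Karimireddy et al., 2022). Let $\phi(x)=\sqrt{\Delta^2+4\epsilon_g^2x^2}$ on $\mathbb R$, with $x_0=0$. Give $b$ workers the loss $\phi+\epsilon_gx$, another $b$ workers $\phi-\epsilon_gx$, and the rest $\phi$. Either of the first two groups may be the Byzantine one, so both $f=\phi\pm\frac\alpha{1-\alpha}\epsilon_gx$ are admissible and produce the same run. At every point, one of them has $|f'|\ge\alpha\epsilon_g$. Hence, for one of them, the output has $|f'(\hat x)|\ge\alpha\epsilon_g$ with probability at least $1/2$. ∎
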